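# ON ADAPTIVE CONFIDENCE SETS FOR SPARSE LINEAR MODELS UNDER RANDOMIZED DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sparse linear regression with independent covariate vectors, honest confidence sets generally cannot adapt to the sparsity unless the loss is weakened. We determine what is possible when the experimenter may make these vectors dependent and choose them sequentially. The noise is standard Gaussian, and the maximal sparsity $K$ is such that $K\log(ep/K)/n$ is small. If every covariate vector must be standard Gaussian, we find the optimal diameter up to constants for all weighted symmetric norms. One two-batch design and one confidence set attain it for all these norms and all sparsities at once. This set is fully adaptive in $\ell_q$ for $q\ge2$ and in the weighted and ordered $\ell_2$-losses. If the covariate vectors need only be isotropic, then for every seminorm the optimal diameter is the estimation rate plus a two-point modulus, up to constant factors in the diameter and in the sample size.

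## 1 Introduction

Our setting is the linear model

$$Y_i=\langle X_i,\theta\rangle+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$

with $\theta\in\mathbb R^p$ and independent $N(0,1)$ errors. Write $B_0(k)$ for the set of vectors with at most $k$ non-zero entries. Given a maximal sparsity $K$ and a loss $N$, one asks for a confidence set $\mathcal C$ that is *honest*,

$$\inf_{\theta\in B_0(K)}\mathbb P_\theta(\theta\in\mathcal C)\ge1-\beta,\tag{2}$$

and whose $N$-diameter $|\mathcal C|_N$ is small on the sparser sub-models,

$$\sup_{\theta\in B_0(k)}\mathbb P_\theta\big(|\mathcal C|_N>R_k\big)\le\beta,\qquad 1\le k\le K.\tag{3}$$

The set is *fully adaptive* if, for every $k$, $R_k$ has the order of the minimax estimation rate over $B_0(k)$.

For i.i.d. Gaussian rows $X_i$ and the $\ell_2$-loss, Nickl and van de Geer [2] showed that this is impossible in general. Adaptation stops at the rate $\min\{n^{-1/4},p^{1/4}n^{-1/2},\sqrt{K\log p/n}\}$. Related obstructions for $\ell_q$-losses appear in [3]. Xie [1] proposed to weaken the loss to

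$$\|x\|_{\ell_2^{-\alpha}}^2=\sum_{j=1}^p j^{-2\alpha}x_j^2,$$

and located the transition to adaptivity at $\alpha=1/4$ when $p\simeq n$. That paper also argues for weights that follow the size of the coefficients rather than their index, and it relates confidence sets to inference on a random linear functional of $\theta$.

This last remark suggests keeping the loss and changing the experiment. Suppose that one vector $g\sim N(0,I_p)$ is used as the covariate in half of the observations. Every row is still standard Gaussian. But for an estimator $\hat\theta$ computed from the other half, we now observe $\langle g,\theta-\hat\theta\rangle\sim N(0,\|\theta-\hat\theta\|_2^2)$ with an error of order $n^{-1/2}$. Estimating norms by random projections is classical in sketching [6] and compressed sensing [7, 8], and the benefit of concentrating the measurement effort is known in signal detection [9, 10]. For other losses this device is not sharp. One has to certify how close $\theta$ is to a *sparse* vector, on a scale below the estimation error.

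We therefore ask for the smallest $R_k$ in (2)–(3) when the design may be randomized and sequential.

Theorem 2.2 gives the answer when each row must be $N(0,I_p)$, for all norms obtained by applying a symmetric norm to a re-weighted vector. It is the estimation rate plus

$$\frac{1}{\sqrt n\,\log(ek)}\,\sup\big\{N(x):x\in B_0(K),\ \|x\|_\infty\le1,\ \|x\|_2^2\le k\big\}.\tag{4}$$

The upper bound uses two batches of observations, and neither the design nor the confidence set depends on $N$ or $k$. The lower bound holds for every sequential design with Gaussian rows. Behind (4) is the fact that such designs can certify sparsity of order $k$ up to a squared Euclidean distance of order $k/(n\log^2(ek))$, whatever the dimension. For comparison, with i.i.d. rows and $p\ge n^{1+\zeta}$, the squared separation for testing $B_0(k)$ against much denser alternatives is $n^{-1/2}+k\log p/n$ when $k\le p^{1/2-\zeta}$, and $k/(n\log p)$ when $p^{1/2+\zeta}\le k\lesssim n/\log p$ [4].

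Theorem 2.4 treats rows that are only required to be isotropic, and allows an arbitrary seminorm. Up to a constant factor in the sample size, the optimal diameter is then the estimation rate plus the largest loss of a $K$-sparse vector of length $n^{-1/2}$. The cost of honesty is thus given by a two-point argument, as it is for linear functionals over convex sets [12].

For example, when $K\log(ep/K)/n$ is small enough, the optimal value of $\sqrt n\,R_k$ has the following order.

| Loss | Gaussian rows | Isotropic rows |
|---|---|---|
| $\ell_2$ | $\sqrt{k\log(ep/k)}$ | $\sqrt{k\log(ep/k)}$ |
| $\ell_2^{-\alpha}$, fixed $0<\alpha<\frac12$ | $k^{1/2-\alpha}$ | $k^{1/2-\alpha}$ |
| $\ell_1$ | $k\sqrt{\log(ep/k)}+\sqrt{kK}/\log(ek)$ | $k\sqrt{\log(ep/k)}+\sqrt K$ |

These results concern designed experiments. Proposition 2.5 shows that shared randomness is essential: the obstruction for $\alpha<1/4$ persists for all deterministic designs with normalized columns, and for Gaussian designs made of many small independent groups of rows.

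Several of our tools are borrowed. The sparsity certificate combines geometric subsampling [13] and hashing [14] with empirical characteristic functions, which were used to estimate sparsity in [15, 5, 8]. Priors whose Fourier transforms agree near the origin appear in [16]. We select coordinates according to the size of their covariates, which gains a second logarithm. We also compare such priors through a pointwise bound on likelihoods, which allows a Lindeberg replacement argument under an arbitrary sequential design. Limits of sequential designs for $\ell_2$-estimation were established in [11].

# 2 Main Results

## 2.1 Conditions and notations

A *design* specifies each $X_i$ as a measurable function of $Y_1,\dots,Y_{i-1}$ and of a random seed. The seed is observed and independent of the errors, and its law does not depend on $\theta$. We write $\mathbb P_\theta$ for the joint law of the seed and the responses. The conditions are as follows.

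A. The design is of one of two types.
   - A1. *Gaussian rows*: $X_i\sim N(0,I_p)$ under $\mathbb P_\theta$, for all $i$ and all $\theta\in\mathbb R^p$.
   - A2. *Isotropic rows*: $\mathbb E_\theta X_iX_i^T=I_p$ for all $i$ and all $\theta\in\mathbb R^p$.

B. The maximal sparsity satisfies $1\le K\le p$ and $K\log(ep/K)\le c_0n$, where $c_0<1$ is a small universal constant.

Clearly A1 implies A2. When a construction needs fewer rows than are available, the others are drawn independently from $N(0,I_p)$.

The letters $c,C$ and the symbols $\lesssim,\simeq$ refer to universal constants. The constants $D,L,n_0$ depend only on $\beta$, and $D$ may change between statements. We do not optimize constants or address computation. The vector $x_S$ equals $x$ on $S$ and vanishes elsewhere, and $\varphi$ is the standard normal density. As usual, we assume that the events involving a confidence set are measurable and that a point of it can be selected measurably.

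For a seminorm $N$, the *estimation rate* $r_n(k)$ is the infimum of all $r$ such that some design with $n$ isotropic rows and some estimator satisfy

$$\sup_{\theta\in B_0(k)}\mathbb P_\theta\big(N(\hat\theta-\theta)>r\big)\le1/10.$$

Any point of $\mathcal C$ is an estimator. So under A2 and for $\beta\le1/20$, (2) and (3) imply

$$R_k\ge r_n(k).\tag{5}$$

Under A2, the chain rule and Pinsker's inequality also give

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\frac n2\|\theta-\theta'\|_2^2,\qquad \mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac{\sqrt n}2\|\theta-\theta'\|_2.\tag{6}$$

A *weighted symmetric norm* has the form

$$N(x)=\|(w_1x_1,\dots,w_px_p)\|,\qquad w_1\ge\dots\ge w_p>0,$$

where the norm $\|\cdot\|$ is invariant under permutations and sign changes. It is non-decreasing in each $|x_j|$. Shorter vectors inside $\|\cdot\|$ are padded with zeros. Define

$$a_i=\max_{i\le j\le p}w_j\sqrt{\log(ej/i)},\qquad \varrho(k)=\|(a_1,\dots,a_k)\|,$$

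$$\tau(k)=\frac1{\log(ek)}\sup\big\{N(x):x\in B_0(K),\ \|x\|_\infty\le1,\ \|x\|_2^2\le k\big\}.$$

The sequence $a_i$ is non-increasing and $a_i\ge w_i$. In particular

$$N(x)\le\varrho(k)\|x\|_\infty\qquad\text{for }x\in B_0(k).\tag{7}$$

## 2.2 Adaptive estimation

For weighted symmetric norms, the freedom to choose the design does not improve the estimation rate.

**Theorem 2.1.** *Assume Condition B, and let $\beta\in(0,1)$ and $n\ge n_0$. Under the i.i.d. Gaussian design there is an estimator $\hat\theta$ with the following property. For every $k\le K$ and $\theta\in B_0(k)$, with probability at least $1-\beta$,*

$$N(\hat\theta-\theta)\le D\varrho(k)/\sqrt n\qquad\text{for all weighted symmetric norms }N.$$

*Conversely, $r_n(k)\ge c\varrho(k)/\sqrt n$ for each such norm.*

For $\ell_2$ we have $\varrho(k)^2\simeq k\log(ep/k)$. For $\ell_2^{-\alpha}$ with fixed $\alpha>0$, $a_i$ has order $i^{-\alpha}$, so $\varrho(k)^2$ has order $\sum_{i\le k}i^{-2\alpha}$. Thus for $0<\alpha<1/2$ the factor $\log p$ in the estimation rate of [1] is not needed.

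## 2.3 Honest adaptive confidence sets

**Theorem 2.2** (Gaussian rows)**.** *Assume Condition B.*

*The upper bound: Let $\beta\in(0,1)$ and $n\ge n_0$. There are a design satisfying A1, carried out in two batches, and a confidence set $\mathcal C$ satisfying (2), with the following property. For every $k\le K$ and $\theta\in B_0(k)$, with probability at least $1-\beta$,*

$$|\mathcal C|_N\le D\,\frac{\varrho(k)+\tau(k)}{\sqrt n}\qquad\text{for all weighted symmetric norms }N.$$

*The lower bound: Let $\beta\le1/20$, let $N$ be a weighted symmetric norm and let $k\le K$. If a design satisfies A1, and a confidence set satisfies (2) and satisfies (3) for this $k$, then*

$$R_k\ge c\,\frac{\varrho(k)+\tau(k)}{\sqrt n}.$$

Along a sequence of problems satisfying Condition B, full adaptation with Gaussian rows is therefore possible exactly when $\max_{k\le K}\tau(k)/\varrho(k)$ stays bounded.

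*Corollary* 2.3. Let $N$ be a weighted symmetric norm such that $u\mapsto N(\sqrt{u_1},\dots,\sqrt{u_p})^2$ is convex on $[0,\infty)^p$. Then $\tau(k)\le\varrho(k)$, so the set in Theorem 2.2 is fully adaptive for $N$. This holds for $\ell_q$ with $2\le q\le\infty$, for $\ell_2^{-\alpha}$ with $\alpha\ge0$, and for the ordered norms

$$N(x)^2=\sum_{j=1}^pj^{-2\alpha}x_{(j)}^2,\qquad |x_{(1)}|\ge\dots\ge|x_{(p)}|,\quad\alpha\ge0.$$

The ordered norm is the maximum of $\ell_2^{-\alpha}$ over all orderings of the coordinates. It therefore controls the ordered distance of [1], whatever the ordering of the true coefficients.

For $\ell_q$ with $1\le q<2$, Hölder's inequality and its equality case give $\tau(k)=K^{1/q-1/2}\sqrt k/\log(ek)$, which can be much larger than $\varrho(k)$. The next theorem shows that the factor $\sqrt k/\log(ek)$ comes from the Gaussian restriction. For any seminorm $N$, put

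$$\omega=\sup\{N(v):v\in B_0(K),\ \|v\|_2\le1\},\qquad \psi(k)=r_n(k)+\frac{\omega}{\sqrt n}.$$

**Theorem 2.4** (Isotropic rows)**.** *Assume Condition B, and let $N$ be any seminorm on $\mathbb R^p$.*

*The upper bound: For $\beta\in(0,1)$ and $n\ge n_0$, there are a design with at most $Dn$ rows satisfying A2, and a confidence set satisfying (2) and (3) with $R_k=D\psi(k)$ for all $k\le K$. Both may depend on $N$.*

*The lower bound: For $\beta\le1/20$ and any design with $n$ rows satisfying A2, (2) and (3) imply $R_k\ge\psi(k)/2$.*

No symmetry or monotonicity is assumed here. The theorem covers $N(x)=\|Mx\|_2$ for any matrix $M$, and the maximum of any bounded family of absolute linear contrasts. For weighted symmetric norms, Theorem 2.1 gives $\psi(k)\simeq(\varrho(k)+\omega)/\sqrt n$. In that case the factor in the sample size can be absorbed into the diameter, provided Condition B holds with $\lfloor n/D\rfloor$ in place of $n$.

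**Proposition 2.5** (Shared randomness is needed)**.** *Let $N=\|\cdot\|_{\ell_2^{-\alpha}}$ with $\alpha\ge0$, and let $\beta\le1/20$. Suppose that the design does not use the responses and that one of the following holds.*

*(a) It is deterministic and $\sum_iX_{ij}^2\le n$ for all $j$. In this case set $m=K$.*

*(b) It satisfies A1, and its rows fall into independent groups of at most $n/J$ rows each, for an integer $J\ge1$. In this case set $m=\min(K,J)$.*

*Then (2) and (3) imply $R_1\ge c\,m^{1/4-\alpha}/\sqrt n$.*

Since $\varrho(1)\le\sqrt{\log(ep)}$ for these norms, this rules out full adaptation for $\alpha<1/4$ as soon as $m$ is a positive power of $p$.

# 3 Proofs for main results

## 3.1 Proof of Theorem 2.1

*Proof.* Let

$$\mathcal Z=\Big\{z\in\mathbb R^p:\ \#\big\{j\ge i:|z_j|>\sqrt{\log(ej/i)}\big\}<i\ \text{ for all }1\le i\le p\Big\}.$$

This is a version, suited to decreasing weights, of the order statistic bounds used for Slope [17]. If $z\in\mathcal Z$, then $w_j|z_j|>a_i$ for at most $i-1$ indices $j\ge i$, hence for at most $2i-2$ indices in all. The decreasing rearrangement of $(w_j|z_j|)_j$ is therefore bounded by $(a_1,a_1,a_2,a_2,\dots)$. It follows that

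$$N(z_S)\le2\varrho(k)\qquad\text{for }z\in\mathcal Z,\ |S|\le k.\tag{8}$$

The following lemma, like the others stated in this section, is proved in Section 4.

**Lemma 3.1.** *Assume Condition B, and let $\beta\in(0,1)$ and $n\ge n_0$. From at most $n/2$ i.i.d. Gaussian rows one can compute $\tilde\theta$ such that, for all $\theta\in B_0(K)$,*

$$\mathbb P_\theta\big(\sqrt n(\tilde\theta-\theta)\in L\mathcal Z\big)\ge1-\beta/2.$$

Let $\hat\theta$ be a sparsest vector with $\sqrt n(\tilde\theta-\hat\theta)\in L\mathcal Z$. On the event of the lemma, $\hat\theta-\theta$ has at most $2k$ non-zero entries. Splitting its support in two and using (8) gives $N(\hat\theta-\theta)\le8L\varrho(k)/\sqrt n$.

We turn to the lower bound. For odd $i\le k$, let $m_i\ge i$ attain the maximum defining $a_i$, and put $s_i=1+\lfloor\frac14\sqrt{m_i/i}\rfloor$. Since $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, every integer $m\ge1$ satisfies

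$$\sum_{i\text{ odd}:\,m_i\le m}s_i\le\lceil m/2\rceil+\lfloor m/2\rfloor=m.$$

Laying out consecutive blocks in order of increasing $m_i$, we obtain disjoint sets $J_i\subset\{1,\dots,m_i\}$ with $|J_i|=s_i$.

Let $h_i^2=\log(2s_i)/(10n)$. Independently for each block, draw $\theta_{J_i}$ uniformly from the $2s_i$ vectors $\pm h_ie_j$, $j\in J_i$. Set the other coordinates to zero, so that $\theta\in B_0(k)$. Given a design satisfying A2 and an estimator, decode each block by the nearest candidate in the supremum norm. Let $E_i$ be the event that block $i$ is decoded wrongly.

Fix the other blocks and put $M=2s_i$. Let $P_v$ be the law under candidate $v$, and let $Q$ be the law when block $i$ is zero. By (6) and the variational inequality for relative entropy, the decoder $\hat v$ satisfies

$$P_v(\hat v=v)\log M\le\frac{\log M}{20}+\log\big(1+(M-1)Q(\hat v=v)\big).$$

Averaging over $v$ and using concavity bounds the probability of correct decoding by

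$$\frac1{20}+\frac{\log(2-1/M)}{\log M}\le\frac1{20}+\frac{\log(3/2)}{\log2}<\frac23.$$

Hence $\mathbb P(E_i)\ge1/3$.

On $E_i$, some coordinate of $J_i$ is estimated with error at least $h_i/2$. So the loss is at least $W/2$, where

$$W=\|(w_{m_i}h_i\mathbf 1_{E_i})_i\|\le W_0:=\|(w_{m_i}h_i)_i\|.$$

Jensen's inequality gives $\mathbb EW\ge W_0/3$, and so $\mathbb P(W>W_0/6)\ge1/6>1/10$. Therefore $r_n(k)\ge W_0/12$. Finally $\log(2s_i)\gtrsim\log(em_i/i)$, so

$$\sqrt n\,W_0\gtrsim\|(a_i)_{i\le k,\ i\text{ odd}}\|\ge\varrho(k)/2.\qquad\square$$

## 3.2 Proof of Theorem 2.2 - The upper bound: a confidence set based on a sparsity certificate

*Proof.* For real $x\ge1$ define

$$s(\vartheta,x)=\sum_{j=1}^p\min\big\{1,\ n\vartheta_j^2\log^2(ex)\big\}.$$

**Lemma 3.2** (Sparsity certificate)**.** *Let $\beta\in(0,1)$ and $n\ge n_0$. There are a two-batch design with at most $n/2$ rows satisfying A1, and a real statistic $\hat k\ge1$, such that for every $\theta\in B_0(n)$, with probability at least $1-\beta/2$,*

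$$s(\theta,\hat k)\le\hat k\le D\max\{1,\|\theta\|_0\}.$$

Add the rows of Lemma 3.1 to the first batch, and set

$$\mathcal C=\big\{\vartheta\in B_0(K):\ \sqrt n(\tilde\theta-\vartheta)\in L\mathcal Z,\ \ s(\vartheta,\hat k)\le\hat k\big\}.$$

The two lemmas give (2).

Let $\theta\in B_0(k)$. We work on the event $\hat k\le Dk$, which does not involve $N$, and take $D\ge2$ to be an integer. Every $\vartheta\in\mathcal C$ then satisfies $s(\vartheta,k)\le Dk$. This is clear if $\hat k\ge k$. If $\hat k<k$, then

$$s(\vartheta,k)\le\hat k\,\frac{\log^2(ek)}{\log^2(e\hat k)}\le\hat k\big(1+\log(k/\hat k)\big)^2\le2k.$$

Take $\vartheta,\vartheta'\in\mathcal C$, put $h=1/(\sqrt n\log(ek))$, and let $S=\{j:\max(|\vartheta_j|,|\vartheta_j'|)>h\}$. Then $|S|\le2Dk$. Splitting $S$ into $2D$ parts and applying (8),

$$N\big((\vartheta-\vartheta')_S\big)\le8DL\varrho(k)/\sqrt n.$$

The vectors $\vartheta_{S^c}/(h\sqrt D)$ and $\vartheta'_{S^c}/(h\sqrt D)$ satisfy the constraints in the definition of $\tau(k)$. Hence

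$$N\big((\vartheta-\vartheta')_{S^c}\big)\le2\sqrt D\,\tau(k)/\sqrt n.$$

Adding the two bounds completes the proof. □

## 3.3 Proof of Theorem 2.2 - The lower bound

*Proof.* Let $\nu$ be the standard Cauchy density. Put $\Gamma(U)=(1+U)^{3/2}e^{-1/(4U)}$ for $U>0$, and $\Gamma(0)=0$.

**Lemma 3.3.** *For each $y\in[0,1]$ there are probability measures $\mu_y^0,\mu_y^1$ on $\mathbb R$ such that*

$$\mu_y^0(\{0\})\ge1-Cy^2,\qquad\mu_y^1(\{-y,y\})\ge1-Cy^2,$$

*and, for all $U>0$ and $z\in\mathbb R$,*

$$\Big|\int e^{-U(t-z)^2/2}\,(\mu_y^1-\mu_y^0)(dt)\Big|\le Cy^2\,\Gamma(U)\int e^{-U(t-z)^2/2}\,\nu(t)\,dt.\tag{9}$$

Fix $x\in B_0(K)$ with $\|x\|_\infty\le1$ and $\|x\|_2^2\le k$. Let $\eta\in(0,1)$ be a small universal constant, and set

$$y_j=\eta|x_j|,\qquad h=\frac1{3\sqrt n\log(ek)}.$$

For $\iota\in\{0,1\}$, let $\pi^\iota$ be the prior under which the $\theta_j/h$ are independent with laws $\mu^\iota_{y_j}$. Let $P^\iota$ be the resulting law of the data. Since $\mu_0^0=\mu_0^1=\delta_0$, both priors are carried by $B_0(K)$.

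We pass from $\pi^0$ to $\pi^1$ one coordinate at a time. With respect to the product of the law of the seed and Lebesgue measure, the data have density $\prod_i\varphi(Y_i-\langle X_i,\theta\rangle)$. Here the $X_i$ are functions of the data alone, even for a sequential design. Fix all coordinates of $\theta$ except $\theta_j=ht$, and call the resulting vector $\theta(t)$. Put

$$U=h^2\sum_{i=1}^nX_{ij}^2.$$

If $U=0$, the density does not depend on $t$. Otherwise it equals $Ae^{-U(t-z)^2/2}$, with $A>0$ and $z$ not depending on $t$. Multiplying (9) by $A$ and integrating over the data gives

$$\mathrm{TV}\Big(\int\mathbb P_{\theta(t)}\,\mu_{y_j}^1(dt),\int\mathbb P_{\theta(t)}\,\mu_{y_j}^0(dt)\Big)\le Cy_j^2\int\mathbb E_{\theta(t)}\Gamma(U)\,\nu(t)\,dt.\tag{10}$$

Let $V=n^{-1}\sum_iX_{ij}^2$, so that $U=V/(9\log^2(ek))$. The inequality of arithmetic and geometric means gives

$$\frac V8+\frac1{4U}\ge\frac{6\log(ek)}{\sqrt{32}}\ge\log(ek).$$

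Thus $\Gamma(U)\le(1+V)^{3/2}e^{V/8}/(ek)\le Ce^{V/4}/k$. By convexity and A1, for every parameter value,

$$\mathbb E_\theta e^{V/4}\le\frac1n\sum_{i=1}^n\mathbb E_\theta e^{X_{ij}^2/4}=\sqrt2.$$

So (10) is at most $Cy_j^2/k$. Averaging over the other coordinates and summing over $j$,

$$\mathrm{TV}(P^0,P^1)\le C\eta^2.$$

Let $E$ be the event that $\mathcal C$ meets $B_0(k)$ and $|\mathcal C|_N\le R_k$. Markov's inequality gives $\pi^0(B_0(k))\ge1-C\eta^2$. Hence $P^0(E)$, and then also $P^1(E)$, is at least $1-2\beta-C\eta^2$.

Now draw $\theta$ from $\pi^1$. By (2), $\theta\in\mathcal C$ with probability at least $1-\beta$. By Markov's inequality, with probability at least $1-C\eta^2$ we have $|\theta_j|=\eta h|x_j|$ for all but at most $k$ indices. For small $\eta$, these two events and $E$ occur together with positive probability. In that case there are $\vartheta\in\mathcal C\cap B_0(k)$ and a set $S$ with $|S|\le2k$ such that

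$$R_k\ge N(\theta-\vartheta)\ge\eta hN(x_{S^c})\ge\eta h\big(N(x)-2\varrho(k)\big).$$

The last step uses (7). Taking the supremum over $x$ yields $\sqrt n\,R_k\ge\frac\eta3(\tau(k)-2\varrho(k))$. By (5) and Theorem 2.1 we also have $\sqrt n\,R_k\ge c\varrho(k)$. Together these prove the claim. □

## 3.4 Proof of Corollary 2.3

*Proof.* The vertices of the polytope $\{u\in[0,1]^p:\sum_ju_j\le k\}$ are the indicators of sets of size at most $k$. A convex function attains its maximum at a vertex, so (7) gives $\tau(k)\le\varrho(k)$. In the three examples, the function of $u$ is respectively the $\ell_{q/2}$-norm, a linear function, and a maximum of linear functions. □

## 3.5 Proof of Theorem 2.4

*Proof.* We may assume that $N$ is not identically zero, so that $\omega>0$.

*The lower bound.* Let $v$ attain $\omega$. By (6), $\mathrm{TV}(\mathbb P_0,\mathbb P_{v/\sqrt n})\le1/2$. So with $\mathbb P_0$-probability at least $1/2-3\beta>0$, the set $\mathcal C$ contains both $0$ and $v/\sqrt n$ and has diameter at most $R_k$. Thus $R_k\ge\omega/\sqrt n$, and (5) completes the argument.

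*The upper bound.* Let $A=512$. For $\lambda\ge1$, call $\theta\in B_0(K)$ *$(k,\lambda)$-sparse* if there is a set $S$ with $|S|\le Ak$ and $\|\theta_{S^c}\|_2\le\lambda/\sqrt n$.

**Lemma 3.4.** *For integers $k,t\ge1$ and real $\lambda\ge1$, there is a test using $t\lceil An/\lambda^2\rceil$ isotropic rows with the following property. It accepts if $\theta\in B_0(k)$, and it rejects if $\theta$ is not $(k,\lambda)$-sparse, in each case with probability at least $1-e^{-t/8}$.*

*Step 1: searching for a certified pair.* The least squares estimator in the proof of Lemma 3.1 is $K$-sparse and has Euclidean error at most $8$ with probability at least $9/10$. Hence $r_n(K)\le16\omega$ and $\psi(K)\le17\sqrt n\,\psi(1)$. Define

$$k(x)=\max\{k\le K:\psi(k)\le2^x\psi(1)\}\quad(x\ge0),\qquad d_i=(3/4)^i\log_2(17\sqrt n).$$

Start with $x_0=0$ and the stored pair $(k^*,\lambda^*)=(K,1)$. For $i=0,1,\dots$, as long as $d_i>1$, apply Lemma 3.4 with

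$$k=k(x_i+d_i/2),\qquad\lambda=2^{d_i/4},\qquad t=\lceil Bd_i\rceil.$$

If the test accepts, store this pair $(k,\lambda)$ and put $x_{i+1}=x_i$. If it rejects, put $x_{i+1}=x_i+d_i/4$.

The probability that some test errs is at most $\sum_{l\ge0}\exp(-B(4/3)^l/8)$. This is at most $\beta/2$ for a suitable $B=B(\beta)$. The number of rows in each round is deterministic, and their total is at most

$$\sum_{i:\,d_i>1}\lceil Bd_i\rceil\big(An2^{-d_i/2}+1\big)\le Dn.$$

Let $k_\theta=\max\{1,\|\theta\|_0\}$. If no test errs, then at every stage $\theta$ is $(k^*,\lambda^*)$-sparse and

$$\lambda^*\psi(k^*)\le2^{x_i+d_i}\psi(1),\qquad 2^{x_i}\psi(1)\le\psi(k_\theta).$$

These statements hold initially. After an acceptance, the new pair satisfies $\lambda\psi(k)\le2^{x_i+3d_i/4}\psi(1)$. After a rejection, $x_i+d_i$ is unchanged, and $k_\theta>k(x_i+d_i/2)$ gives $\psi(k_\theta)>2^{x_i+d_i/2}\psi(1)$. So they are preserved in both cases. When the search stops we have $d_i\le1$, and therefore

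$$\lambda^*\psi(k^*)\le2\psi(k_\theta).\tag{11}$$

*Step 2: estimating at the certified level.* Condition on Step 1 and suppose that no test erred. Let $S$ witness the $(k^*,\lambda^*)$-sparsity of $\theta$. Assign the coordinates independently and uniformly to $M=\lceil4(eA)^2/\beta\rceil$ classes. The probability that some class contains more than $k^*$ elements of $S$ is at most

$$\binom{Ak^*}{k^*+1}M^{-k^*}\le\frac{(eA)^{k^*+1}}{M^{k^*}}\le\frac\beta4.$$

Condition also on a partition for which this does not happen.

Since $\psi(k^*)>r_n(k^*)$, some design with $n$ isotropic rows admits an estimator whose error on $B_0(k^*)$ is at most $\psi(k^*)$ with probability at least $9/10$. Put $\gamma=5\lambda^*$. For a class $T$, we can run this procedure at the parameter $\theta_T/\gamma$ as follows. When it requests a row $X$, use the two rows $X$ and $X_T-X_{T^c}$. Average their responses, divide by $\gamma$, and add independent Gaussian noise to bring the noise variance to one. Given everything that precedes the run, both rows are isotropic, because A2 holds at every parameter value.

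By (6), the laws of this run under $\theta_T/\gamma$ and under $\theta_{T\cap S}/\gamma$ are within total variation $1/10$. The second vector lies in $B_0(k^*)$. So $\gamma$ times the output is within $\gamma\psi(k^*)$ of $\theta_{T\cap S}$, in the seminorm $N$, with probability at least $4/5$.

We amplify this probability by the device of [18]. Make $\lceil C\log(4M/\beta)\rceil$ independent runs, and choose a rescaled output that is within $2\gamma\psi(k^*)$ of more than half of them (any output if there is none). By Hoeffding's inequality, with probability at least $1-\beta/(4M)$ more than half of the runs succeed. The chosen output is then within $3\gamma\psi(k^*)$ of $\theta_{T\cap S}$.

Let $\hat\theta$ be the sum of the chosen outputs over all classes. With overall probability at least $1-\beta$,

$$N(\hat\theta-\theta)\le15M\lambda^*\psi(k^*)+\omega\lambda^*/\sqrt n\le16M\lambda^*\psi(k^*).$$

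The $N$-ball with this radius around $\hat\theta$ satisfies (2). By (11) and the monotonicity of $\psi$, it satisfies (3) with $R_k=64M\psi(k)$. Step 2 also uses at most $Dn$ rows. □

## 3.6 Proof of Proposition 2.5

*Proof.* Let $X$ be the design matrix. We first find an orthogonal projection $P$ of rank $d\ge m/2$, with range inside the span of the first $m$ coordinates, such that

$$\mathbb E\|PX^TXP\|_F^2\le4mn^2.$$

In case (a), the Gram matrix of the first $m$ columns has trace at most $mn$. We project onto its eigenvectors with eigenvalue at most $2n$.

In case (b), we project onto all $m$ coordinates. The left side is $\sum_{i,i'}\mathbb E\langle PX_i,PX_{i'}\rangle^2$. A pair from different groups contributes $m$. There are at most $n^2/J$ pairs within groups, and each contributes at most $3m^2$ by the Cauchy–Schwarz inequality. The bound follows since $m\le J$.

Draw $\theta\sim N(0,tP)$ with $t=1/(2n\sqrt m)$. Given $X$, the responses have law $N(0,I_n+tXPX^T)$. Since $u-\log(1+u)\le u^2/2$ for $u\ge0$, the relative entropy of the mixture with respect to $\mathbb P_0$ is at most $t^2mn^2=1/4$. The total variation distance is therefore less than $2/5$.

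Chernoff's bound gives $\mathbb P(\chi_d^2\le d/100)\le(e/100)^{d/2}<1/5$. So with probability at least $2/5-3\beta>0$ under the mixture, $\mathcal C$ contains $0$ and $\theta$, has diameter at most $R_1$, and $\|\theta\|_2^2\ge tm/200$. Then $R_1\ge m^{-\alpha}\|\theta\|_2\ge c\,m^{1/4-\alpha}/\sqrt n$. □

# 4 Technical proofs

*Proof of Lemma 3.1.* Take two samples of size $n_1=\lfloor n/4\rfloor$. Let $\bar\theta$ be the least squares estimator over $B_0(K)$ from the first sample, so that $\|X(\bar\theta-\theta)\|_2\le2\|\varepsilon\|_2$. By Lemma A.2, and since $\|\varepsilon\|_2\le2\sqrt{n_1}$ with probability tending to one, $\delta=\theta-\bar\theta$ satisfies $\|\delta\|_2\le8$ with probability tending to one, uniformly over $B_0(K)$.

Condition on such a first sample. In the second sample put

$$\xi_i=Y_i-\langle X_i,\bar\theta\rangle,\qquad\tilde\theta=\bar\theta+\frac1{n_1}\sum_i\xi_iX_i.$$

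The $\xi_i$ are i.i.d. $N(0,v)$, where $v=1+\|\delta\|_2^2\le65$. The vectors $X_i-\xi_i\delta/v$ are i.i.d. $N(0,I_p-\delta\delta^T/v)$ and independent of $\xi$. With an auxiliary independent $Z\sim N(0,1)$, we may therefore write

$$\sqrt{n_1}(\tilde\theta-\theta)=\sqrt{n_1}\Big(\frac{\|\xi\|_2^2}{n_1v}-1\Big)\delta+\frac{\|\xi\|_2}{\sqrt{n_1}}\Big(G-\frac{Z\delta}{\sqrt v}\Big),\qquad G\sim N(0,I_p).$$

The scalar random factors have bounded second moments. Hence, with probability at least $1-\beta/8$, we have $\sqrt n|\tilde\theta_j-\theta_j|\le D(1+|G_j|)$ for all $j$. All thresholds in the definition of $\mathcal Z$ are at least one, so Lemma A.1 completes the proof. □

The certificate rests on the following way of measuring sums over disjoint sets.

**Lemma 4.1.** *Let $g\sim N(0,I_p)$. Let $T_1,\dots,T_m$ be disjoint random sets of coordinates, determined by $(|g_j|)_j$ and by randomness independent of $g$. For real $t\ge4m$, at most $t$ rows, each with law $N(0,I_p)$, suffice to observe*

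$$V_b=\sum_{j\in T_b}g_j\theta_j+\sigma Z_b,\qquad1\le b\le m.$$

*Here $\sigma^2\in[1/t,2/t]$ depends only on $t$, and the $Z_b$ are i.i.d. $N(0,1)$ and independent of $g$ and the sets.*

*Proof.* Let $t'$ be the largest power of two not exceeding $t$, so that $t'\ge m+1$. Let $H$ be a Hadamard matrix of order $t'$, with columns numbered from $0$. Put $b(j)=b$ if $j\in T_b$, and $b(j)=0$ if $j$ is in none of the sets. Use the rows $X_{ij}=g_jH_{i,b(j)}$.

Given $(|g_j|)_j$ and the sets, the signs of $g$ are independent and uniform. So each row is standard Gaussian. By orthogonality of the columns of $H$, the averages $V_b=\frac1{t'}\sum_iH_{ib}Y_i$ have the stated form with $\sigma^2=1/t'$. □

*Proof of Lemma 3.2.* Let $A$ be a large constant depending only on $\beta$, and write $s=s(\theta,1)\le\|\theta\|_0\le n$.

*The first batch: a rough estimate.* For $1\le l\le\lceil\log_2n\rceil$, let $T$ contain each coordinate independently with probability $2^{-l}$, independently of $g$. Apply Lemma 4.1 with $m=1$ and $t=n/(8l^2)$. This is possible for $n\ge n_0$ and uses fewer than $n/4$ rows in total. Given $T$, the observation $V^{(l)}$ is centered Gaussian with variance between $\|\theta_T\|_2^2$ and $\|\theta_T\|_2^2+16l^2/n$.

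Call level $l$ *active* if $n(V^{(l)})^2>l^4$. Put $\kappa=A2^{l^*}$, where $l^*$ is the largest active level, or $0$ if there is none. We always have $A\le\kappa\le2An$. We claim that, for large $A$, with probability at least $1-\beta/4$,

$$s^{9/10}\le\kappa\le A^2(1+s).\tag{12}$$

The variable $\Sigma=\sum_{j\in T}\min\{1,n\theta_j^2\}$ has mean $\mu=s2^{-l}$ and variance at most $\mu$. Given $T$, Markov's inequality bounds the probability that level $l$ is active by

$$\min\{1,\ n\|\theta_T\|_2^2+16l^{-2}\}\le\Sigma+16l^{-2}.$$

Summing over the levels with $2^l>A(1+s)$, the upper bound in (12) fails with probability at most $2/A+16\sum_{l>\log_2A}l^{-2}$.

The lower bound in (12) is automatic if $s\le A$. Otherwise take $l$ with $s^{9/10}\le2^l<2s^{9/10}$, so that $\mu\ge s^{1/10}/2$. By Chebyshev's inequality, and since $\mathbb P(|Z|\le x)\le x$ for a standard normal $Z$, this level is inactive with probability at most $4/\mu+l^2\sqrt{2/\mu}$. This tends to zero as $s\to\infty$, which proves the claim.

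*The second batch: a sharp estimate.* Given $\kappa$, set

$$m=\lceil\sqrt\kappa\,\rceil,\qquad q=m\kappa^{-9/8},\qquad u=\sqrt{\log\kappa}.$$

For large $A$ we have $q\le2u\varphi(u)$. Draw a fresh $g\sim N(0,I_p)$, and select each coordinate $j$ independently with conditional probability

$$\frac{q}{2u\varphi(g_j)}\,\mathbf 1\{|g_j|\le u\}\le1.$$

A coordinate is then selected with probability $q$, and given its selection, $g_j$ is uniform on $[-u,u]$. Put each selected coordinate into one of $T_1,\dots,T_m$, independently and uniformly. Apply Lemma 4.1 with $t=n/4$, which is at least $4m$ for $n\ge n_0$. The rows are standard Gaussian given the first batch, so the whole design satisfies A1. Define

$$\lambda=\frac{\sqrt{\log\kappa}}{2\sigma},\qquad F=\frac{\kappa^{1/8}}m\sum_{b=1}^m\cos(\lambda V_b),\qquad\hat S=\kappa^{9/8}(1-F).$$

From now on, condition on a first batch satisfying (12). Since $e^{-\lambda^2\sigma^2/2}=\kappa^{-1/8}$ and $q/m=\kappa^{-9/8}$,

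$$\mathbb EF=\prod_{j=1}^p\big(1-\kappa^{-9/8}\zeta_j\big),\qquad\zeta_j=1-\frac{\sin(\lambda u\theta_j)}{\lambda u\theta_j},$$

with $\zeta_j=0$ when $\theta_j=0$. We have $\zeta_j\simeq\min\{1,\lambda^2u^2\theta_j^2\}$ and $\lambda^2u^2\simeq n\log^2(e\kappa)$. Hence

$$S:=\sum_j\zeta_j\simeq s(\theta,\kappa)\le\kappa^{10/9}\log^2(e\kappa).$$

As $10/9<9/8$, this gives $S\le\kappa^{9/8}$ for large $A$. With $x=\kappa^{-9/8}S\le1$, we have $x/2\le1-e^{-x}\le1-\mathbb EF\le x$. That is,

$$S/2\le\mathbb E\hat S\le S.\tag{13}$$

Given $g$ and the sets, the $V_b$ are independent. So the conditional variance of $F$ is at most $\kappa^{1/4}/m\le\kappa^{-1/4}$. Its conditional mean is

$$f=\frac1m\sum_{b=1}^m\cos\Big(\lambda\sum_{j\in T_b}g_j\theta_j\Big),$$

a function of $p$ independent inputs, one for each coordinate. Let $f_j$ be its value when coordinate $j$ is removed from the sets. Then $f=f_j$ unless $j$ is selected, and in that case $|f-f_j|\le m^{-1}\min\{2,\lambda u|\theta_j|\}$. The Efron–Stein inequality [20, Section 3.1] gives

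$$\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2\lesssim\frac{qS}{m^2}\le\frac1m.$$

Thus $\operatorname{Var}F\lesssim\kappa^{-1/4}$ and $\operatorname{Var}\hat S\lesssim\kappa^2$. By Chebyshev's inequality, $|\hat S-\mathbb E\hat S|\le A'\kappa$ with probability at least $1-\beta/4$. Here $A'\ge1$ depends on $\beta$ but not on $A$.

Let $C_1\ge1$ be a universal constant with $4s(\theta,\kappa)\le C_1S$, and set

$$\hat k=2C_1\big(|\hat S|+A'\kappa\big).$$

On the preceding event, (13) gives

$$C_1S\le\hat k\le2C_1(S+2A'\kappa).$$

The right side is at most $D\max\{1,\|\theta\|_0\}$, by (12) and the bound $S\le2\|\theta\|_0$. For large $A$ it is also at most $\kappa^2$. Hence $s(\theta,\hat k)\le4s(\theta,\kappa)\le C_1S\le\hat k$. □

*Proof of Lemma 3.3.* Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define the real function

$$f(t)=\frac1{2\pi}\int(\cos y\xi-1)\chi(\xi)e^{-i\xi t}\,d\xi.$$

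The function $(\cos y\xi-1)\chi(\xi)$ vanishes at the origin, and it and its first two derivatives are bounded by $Cy^2$. So $\int f=0$, and two integrations by parts give $|f|\le q\nu$ with $q=Cy^2$. Identifying densities with measures, put

$$\mu_y^0=\frac{\delta_0+f+q\nu}{1+q},\qquad\mu_y^1=\frac{\frac12(\delta_y+\delta_{-y})+q\nu}{1+q}.$$

These are probability measures with the required atoms. Their difference $\mu_y^1-\mu_y^0$ has Fourier transform

$$\Delta(\xi)=\frac{(\cos y\xi-1)(1-\chi(\xi))}{1+q},\qquad|\Delta|+|\Delta'|+|\Delta''|\le Cy^2\xi^2\,\mathbf 1\{|\xi|\ge1\}.$$

The integral on the left of (9) equals

$$I=(2\pi U)^{-1/2}\int\Psi(\xi)e^{-i\xi z}\,d\xi,\qquad\Psi(\xi)=\Delta(\xi)e^{-\xi^2/(2U)}.$$

For $|\xi|\ge1$ we have $e^{-\xi^2/(2U)}\le e^{-1/(4U)}e^{-\xi^2/(4U)}$. Integrating by parts twice,

$$\begin{aligned}(1+z^2)|I|&\le U^{-1/2}\int\big(|\Psi|+|\Psi''|\big)\,d\xi\\&\lesssim y^2U^{-1/2}e^{-1/(4U)}\int\xi^2\Big(1+\frac{\xi^2}{U^2}\Big)e^{-\xi^2/(4U)}\,d\xi\\&\lesssim y^2(1+U)e^{-1/(4U)}.\end{aligned}$$

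Restricting the integral on the right of (9) to $|t-z|\le(1+U)^{-1/2}$ shows that it is at least $c(1+U)^{-1/2}/(1+z^2)$. This proves (9). □

*Proof of Lemma 3.4.* Let $m=\lceil An/\lambda^2\rceil$. Draw a row with entries $\sqrt{8k}\,\xi_jg_j$, where the $\xi_j$ are Bernoulli with mean $1/(8k)$, the $g_j$ are standard normal, and all are independent. This row is isotropic. Use it $m$ times, and let $V$ be the average response. Given $\xi$,

$$\sqrt m\,V\sim N\Big(0,\ 1+8km\sum_j\xi_j\theta_j^2\Big).$$

Reject if $\sqrt m|V|>2$. If $\theta\in B_0(k)$, then $\xi$ misses the support of $\theta$ with probability at least $7/8$. So the rejection probability is at most $1/8+1/20<1/4$.

Let $s=\sum_j\min\{1,km\theta_j^2\}$. If $s\le Ak$, the set $S=\{j:km\theta_j^2>1\}$ satisfies $|S|\le Ak$ and $\|\theta_{S^c}\|_2^2\le A/m\le\lambda^2/n$. Thus $s>Ak$ whenever $\theta$ is not $(k,\lambda)$-sparse.

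In that case $\sum_j\xi_j\min\{1,km\theta_j^2\}$ has mean greater than $64$ and variance at most its mean. It is therefore at least $32$ with probability at least $15/16$, and then the conditional variance of $\sqrt m\,V$ is at least $256$. The acceptance probability is at most $1/16+2/16<1/4$.

A majority vote over $t$ independent copies has error probability at most $e^{-t/8}$, by Hoeffding's inequality. □

# A Concentration inequalities for Gaussian vectors and matrices

**Lemma A.1.** *If $G\sim N(0,I_p)$, then $\mathbb P(G\notin t\mathcal Z)\to0$ as $t\to\infty$, uniformly in $p$.*

*Proof.* Let $t\ge2$. The expected number of $j\ge i$ with $|G_j|>t\sqrt{\log(ej/i)}$ is

$$\mu_i\le\sum_{j\ge i}(ej/i)^{-t^2/2}\le e^{-t^2/2}\sum_{j\ge i}(i/j)^2\le2ie^{-t^2/2}.$$

By independence, there are at least $i$ such indices with probability at most $\mu_i^i/i!\le(2e^{1-t^2/2})^i$. Summing over $i$ gives the result. □

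**Lemma A.2.** *Let $X$ be an $n_1\times p$ matrix of i.i.d. standard normal entries, where $n_1=\lfloor n/4\rfloor$. Under Condition B and for large $n$, with probability at least $1-e^{-cn}$,*

$$\|Xv\|_2\ge\tfrac12\sqrt{n_1}\,\|v\|_2\qquad\text{for all }v\in B_0(2K).$$

*Proof.* By [19, Theorem II.13], for $s\le n_1$ the least singular value of an $n_1\times s$ standard Gaussian matrix is below $\sqrt{n_1}-\sqrt s-t$ with probability at most $e^{-t^2/2}$. Take $s=\min(2K,p)$ and $t=\sqrt{n_1}/4$. There are at most $\binom pK^2\le e^{2c_0n}$ supports of size $s$. For small $c_0$ we have $\sqrt s\le\sqrt{n_1}/4$, and a union bound gives the claim. □
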